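# Metric Subregularity for Generalized Equations in Hilbert Spaces via Nearest Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two theorems of Zheng and Ng on the metric subregularity of a generalized equation defined by a closed multifunction between Hilbert spaces. Their main theorem says that a lower bound on proximal coderivatives outside the solution set is sufficient for metric subregularity, and is also necessary when the multifunction is prox-regular. We prove sufficiency by projecting repeatedly onto the graph: by Pythagoras' theorem, the residual decreases geometrically. The companion theorem, on conditions inside the solution set of a prox-regular equation, is proved by a short cycle of implications. No general variational principle and no subdifferential calculus is used. The only lemma is the classical density of points that have a nearest point, and its proof is included.

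*Keywords:* metric subregularity, prox-regularity, coderivative, nearest point, alternating projections

*MSC:* 90C31, 49J52, 49J53

## 1. Introduction

Metric subregularity bounds the distance to the solutions of an inclusion by a multiple of the residual, and much work has gone into detecting it from first-order data (see [9, 10, 11] and the references there). The aim of this paper is to simplify the proofs of the Hilbert space characterizations found by Zheng and Ng [18].

Let $F$ be a multifunction with closed graph $\mathrm{Gr}(F)$ between real Hilbert spaces $X$ and $Y$, and let $b\in Y$. The generalized equation

$$\text{(GE)}\qquad b\in F(x)$$

is called metrically subregular at a solution $a$ if, for some $\tau>0$,

$$d(x,F^{-1}(b))\le \tau\, d(b,F(x))\quad\text{for all } x \text{ in a neighborhood of } a. \tag{1.1}$$

Criteria for (1.1) that use derivatives at non-solutions go back to Ioffe [8], and were developed for multifunctions in [17]. For $w\in Y\setminus\{0\}$ and $\varepsilon>0$, put

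$$J_\varepsilon(w):=\{y^*\in Y:\ \|y^*\|=1,\ \|y^*-w/\|w\|\|\le\varepsilon\},$$

$$P^\varepsilon_{F(x)}(b):=\{y\in F(x):\ \|y-b\|<d(b,F(x))+\varepsilon\}.$$

The heart of the main theorem of [18] is the following statement. The remaining notation is explained in Section 2.

**Result I.** *Suppose that, for some $\eta,\delta>0$ and $\varepsilon\in(0,1)$,*

$$d\big(0,D_P^*F(x,y)(J_\varepsilon(y-b))\big)\ge\eta\quad \forall x\in B(a,\delta)\setminus F^{-1}(b),\ \ y\in P^\varepsilon_{F(x)}(b)\cap B(b,\delta). \tag{1.2}$$

*Then (GE) is metrically subregular at $a$. The converse holds if $F$ is prox-regular at $(a,b)$.*

Such criteria are usually proved by combining a variational principle with a sum rule. The proof in [18] uses the Borwein–Preiss principle [1] and a sum rule for proximal subdifferentials. Kruger [11] treats Fréchet coderivatives in Asplund spaces by Ekeland's principle and the fuzzy sum rule.

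We read (1.2) instead as a lower bound on the angle between $\mathrm{Gr}(F)$ and $X\times\{b\}$. Let $(x,y)\in\mathrm{Gr}(F)$ be close to $(a,b)$, and suppose that $(x,b)$ has a nearest point $(u,v)$ in the graph. Then $(x-u,b-v)$ is a proximal normal at $(u,v)$. Unless $u$ is already a solution, (1.2) gives $\|x-u\|\ge\eta\|v-b\|$, and therefore

$$(1+\eta^2)\|v-b\|^2\le\|x-u\|^2+\|v-b\|^2\le\|y-b\|^2. \tag{1.3}$$

So the residual shrinks by a fixed factor, and a geometric series gives (1.1). In infinite dimensions, $(x,b)$ may have to be moved slightly before it has a nearest point. The tolerance $\varepsilon$ in (1.2) absorbs this move.

Deriving contraction from an angle condition is a familiar idea in the theory of alternating projections; see Lewis, Luke and Malick [12] and Noll and Rondepierre [13]. The closest antecedent is the work of Drusvyatskiy, Ioffe and Lewis [5, Theorem 6.2], who deduce subtransversality of two sets in Euclidean space from the convergence of alternating projections. Their decrease estimate uses a slope-based error bound and subdifferential calculus. Here one of the sets is affine, and (1.3) suffices. Klatte and Kummer [10] characterized calmness by the linear convergence of descent and approximate projection methods. What we add is the direct passage from (1.2) to such convergence in any Hilbert space.

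Theorem 3.1 below is [18, Theorem 5.1] in full. Theorem 3.2 is its companion [18, Theorem 5.2], which assumes that (GE) is prox-regular and concerns conditions at solutions. The original proof of the latter draws on characterizations from [15, 16]. We replace these by one weak limit, one separation argument and the same nearest point lemma. Both statements are due to Zheng and Ng; our contribution concerns their proofs.

## 2. Preliminaries

Hilbert spaces are identified with their duals, and $X\times Y$ has the norm $(\|x\|^2+\|y\|^2)^{1/2}$. In a Hilbert space $H$, we write $B_H$ for the closed unit ball and $B(z,r)$ for an open ball. The polar of a cone $K$ is $K^\circ:=\{w:\langle w,k\rangle\le0\ \ \forall k\in K\}$. The distance to the empty set is $+\infty$.

Let $A\subset H$ be closed and $z\in A$. We use the following standard objects.

- $P_A(p)$ is the set of points of $A$ nearest to $p$.
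- The proximal normal cone $N_P(A,z)$ consists of those $z^*$ for which there is $\sigma>0$ with $\langle z^*,z'-z\rangle\le\sigma\|z'-z\|^2$ for all $z'\in A$ near $z$.
- The contingent cone $T(A,z)$ consists of the limits of sequences $w_n$ such that $z+t_nw_n\in A$ for some $t_n\to0^+$.
- The Clarke tangent cone is $T_c(A,z):=\liminf_{A\ni z'\to z,\ t\to0^+}(A-z')/t$. It is a closed convex cone contained in $T(A,z)$ (see [4, Section 2.4]). The Clarke normal cone is $N_c(A,z):=T_c(A,z)^\circ$.

Expanding $\|z-p\|^2\le\|z'-p\|^2$ gives $2\langle p-z,z'-z\rangle\le\|z'-z\|^2$. Hence

$$z\in P_A(p)\ \Longrightarrow\ p-z\in N_P(A,z). \tag{2.1}$$

Weakly convergent sequences are bounded. Putting $z'=z+t_nw_n$ in the definition of $N_P$ and dividing by $t_n$, we therefore get

$$z+t_nw_n\in A,\ \ t_n\to0^+,\ \ w_n\rightharpoonup w\ \Longrightarrow\ w\in N_P(A,z)^\circ. \tag{2.2}$$

In particular $T(A,z)\subset N_P(A,z)^\circ$. It follows that $N_P(A,z)\subset N_c(A,z)$ and that

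$$\langle z^*,h\rangle\le\|z^*\|\,d(h,T(A,z))\quad\forall z^*\in N_P(A,z),\ h\in H. \tag{2.3}$$

The tangent derivative and the proximal coderivative of $F$ at $(x,y)\in\mathrm{Gr}(F)$ are given by

$$DF(x,y)(h):=\{k:\ (h,k)\in T(\mathrm{Gr}(F),(x,y))\},$$

$$D_P^*F(x,y)(y^*):=\{x^*:\ (x^*,-y^*)\in N_P(\mathrm{Gr}(F),(x,y))\}.$$

**Definition 2.1.** *The multifunction $F$ is prox-regular at $(a,b)\in\mathrm{Gr}(F)$ if there are $\sigma,r>0$ such that*

$$\langle z^*,z'-z\rangle\le\sigma\|z^*\|\,\|z'-z\|^2 \tag{2.4}$$

*for all $z,z'\in\mathrm{Gr}(F)\cap(B(a,r)\times B(b,r))$ and $z^*\in N_c(\mathrm{Gr}(F),z)$. The equation (GE) is prox-regular at $a$ if the same holds with $z$ restricted to points of the form $(u,b)$.*

By homogeneity in $z^*$, this agrees with [18, Definition 3.1], where $z^*\in B_X\times B_Y$ and the factor $\|z^*\|$ is omitted.

The following lemma is due to Stechkin [14]; see also Edelstein [6]. We prove it by moving a point repeatedly a little way towards an almost nearest point. This classical device is akin to the successive perturbations in [1].

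**Lemma 2.1.** *If $A$ is a nonempty closed subset of a Hilbert space $H$, then $\{p:\ P_A(p)\neq\emptyset\}$ is dense in $H$.*

*Proof.* Fix $p_0\in H$ and $t\in(0,1)$, and put $t_n:=2^{-n}t$. Given $p_n$, choose $z_n\in A$ with

$$\|z_n-p_n\|^2\le d(p_n,A)^2+4^{-n}t_n, \tag{2.5}$$

and set $p_{n+1}:=(1-t_n)p_n+t_nz_n$. For $n\ge1$ we also require $\|z_n-p_n\|\le\|z_{n-1}-p_n\|$, taking $z_n=z_{n-1}$ if necessary.

Expanding the squares shows that $(1-t_n)\|w-p_n\|^2+t_n\|w-z_n\|^2-\|w-p_{n+1}\|^2$ does not depend on $w$. Comparing $w=z_{n+1}$ with $w=z_n$ gives

$$t_n\|z_{n+1}-z_n\|^2\le(1-t_n)\big(\|z_n-p_n\|^2-\|z_{n+1}-p_n\|^2\big)\le4^{-n}t_n.$$

Hence $z_n$ converges to some $z\in A$. The numbers $\|z_n-p_n\|$ are nonincreasing, so $\|p_{n+1}-p_n\|\le t_n(d(p_0,A)+1)$. Thus $p_n$ converges to some $p$ with $\|p-p_0\|\le2t(d(p_0,A)+1)$. By (2.5), $z\in P_A(p)$. Since $t$ can be arbitrarily small, the lemma follows. ∎

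## 3. Metric subregularity for generalized equations

In this section $F$ is a closed multifunction between Hilbert spaces $X$ and $Y$, and $a\in S:=F^{-1}(b)$. In the proofs we translate $Y$ so that $b=0$, and write $G:=\mathrm{Gr}(F)$. Metric subregularity at $a$ is then equivalent to the existence of $\tau,\rho>0$ such that

$$d(x,S)\le\tau\|y\|\quad\forall(x,y)\in G\cap(B(a,\rho)\times B(0,\rho)). \tag{3.1}$$

Indeed, if $x\in B(a,\rho)$ and $\|y\|\ge\rho$, then $d(x,S)\le\|y\|$ automatically.

**Theorem 3.1.** *Consider the following three properties.*

*(i) (GE) is metrically subregular at $a$.*

*(ii) Condition (1.2) holds for some $\eta,\delta>0$ and $\varepsilon\in(0,1)$.*

*(iii) For some $\eta,\delta>0$ and $\varepsilon\in(0,1)$,*

$$d\Big(0,D_P^*F(x,y)\Big(\frac{y-b}{\|y-b\|}+\varepsilon B_Y\Big)\Big)\ge\eta\quad\forall x\in B(a,\delta)\setminus S,\ \ y\in F(x)\cap B(b,\delta).$$

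*One always has (iii)⇒(ii)⇒(i). If $F$ is prox-regular at $(a,b)$, the three properties are equivalent.*

*Proof.* (iii)⇒(ii) holds because $J_\varepsilon(y)\subset y/\|y\|+\varepsilon B_Y$.

(ii)⇒(i). We may assume $\delta\le\varepsilon$, so that (1.2) applies to every $y\in F(x)\cap B(0,\delta)$. Choose $\theta\in(0,1)$ with $(1+\eta^2)\theta^2>1$, and put

$$\tau:=\frac{2}{1-\theta},\qquad W:=\{(x,y)\in G:\ \|x-a\|+\tau\|y\|<\delta\}.$$

We claim that for each $(x,y)\in W$ there is $(u,v)\in G$ with

$$\|u-x\|\le2\|y\|\quad\text{and}\quad\|v\|\le\theta\|y\|. \tag{3.2}$$

Suppose that this fails for some $(x,y)\in W$; then $y\ne0$. By Lemma 2.1 there are points $(p_n,q_n)\to(x,0)$ that have nearest points $(u_n,v_n)\in G$. With $s_n:=\|v_n-q_n\|$, we have

$$\|p_n-u_n\|^2+s_n^2\ \longrightarrow\ d((x,0),G)^2\le\|y\|^2. \tag{3.3}$$

Let $n$ be large. Then $\|(u_n,v_n)-(x,0)\|\le2\|y\|$, so $(u_n,v_n)\in B(a,\delta)\times B(0,\delta)$. Since no point of $G$ satisfies (3.2), we have $\|v_n\|>\theta\|y\|$ and $(u_n,0)\notin G$, that is, $u_n\notin S$. As $q_n\to0$, the unit vector $(v_n-q_n)/s_n$ lies in $J_\varepsilon(v_n)$. By (2.1),

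$$(p_n-u_n)/s_n\in D_P^*F(u_n,v_n)\big((v_n-q_n)/s_n\big),$$

so (1.2) gives $\|p_n-u_n\|\ge\eta s_n$. Since $\liminf s_n\ge\theta\|y\|$, (3.3) yields $(1+\eta^2)\theta^2\le1$. This contradiction proves the claim.

By (3.2), $\|u-x\|+\tau\|v\|\le(2+\tau\theta)\|y\|=\tau\|y\|$, so $(u,v)\in W$ and the step can be repeated. From any $(x_0,y_0)\in W$ we obtain points $(x_k,y_k)\in G$ with

$$\|y_k\|\le\theta^k\|y_0\|,\qquad\|x_{k+1}-x_k\|\le2\theta^k\|y_0\|.$$

They converge to a point $(\bar x,0)\in G$ with $\|\bar x-x_0\|\le\tau\|y_0\|$. Hence (3.1) holds with $\rho=\delta/(1+\tau)$.

(i)⇒(iii) for prox-regular $F$. Take $\sigma,r$ from Definition 2.1 and $\tau,\rho$ from (3.1). Put $\kappa:=\tau+1$, $\varepsilon:=1/2$ and $\eta:=1/(4\kappa)$. Choose $\delta\in(0,\rho]$ with $(1+\kappa)\delta\le r$ and $8\sigma(1+\kappa^2)\delta\le1$.

Suppose that (iii) fails for these constants at $(x,y)$. Then there is $(x^*,-y^*)\in N_P(G,(x,y))$ with $\|x^*\|<\eta$ and $\|y^*-y/\|y\|\|\le1/2$. In particular $\|(x^*,-y^*)\|\le2$ and $\langle y^*,y\rangle\ge\|y\|/2$. Since $y\neq0$, (3.1) provides $u\in S$ with $\|u-x\|\le\kappa\|y\|$, and then $u\in B(a,r)$. Applying (2.4) to $z=(x,y)$ and $z'=(u,0)$ gives the contradiction

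$$\tfrac14\|y\|\le\langle x^*,u-x\rangle+\langle y^*,y\rangle\le2\sigma(1+\kappa^2)\|y\|^2<\tfrac14\|y\|.\qquad ∎$$

**Remark.** If $X$ and $Y$ are finite dimensional, Lemma 2.1 is not needed and the proof of (3.2) reduces to (1.3). The argument for (i)⇒(iii), which tests prox-regularity against a nearby solution, is a shortened form of the one in [18].

We turn to conditions imposed at solutions. For weak sharp minima of convex functions, these are due to Burke and Ferris [3] and Burke and Deng [2]. Versions for convex multifunctions appear in [15, 7], and versions for subsmooth ones in [16].

**Theorem 3.2.** *Assume that (GE) is prox-regular at $a$, and consider the following properties. Each of (ii)–(vi) asserts the existence of constants $\tau,\delta>0$, and $S_\delta:=S\cap B(a,\delta)$.*

*(i) (GE) is metrically subregular at $a$.*

*(ii) $N_P(S,u)\cap B_X\subset\tau D_P^*F(u,b)(B_Y)$ for all $u\in S_\delta$.*

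*(iii) $\bigcup_{u\in S_\delta}N_P(S,u)\cap B_X\subset\bigcup_{u\in S_\delta}D_P^*F(u,b)(\tau B_Y)$.*

*(iv) $d(h,T(S,u))\le\tau\,d(0,DF(u,b)(h))$ for all $u\in S_\delta$ and $h\in X$.*

*(v) $d(0,DF(u,b)(h))\ge\tau\|h\|$ for all $u\in S_\delta$ and $h\in N_P(S,u)$.*

*(vi) $d(0,DF(u,b)(x-u))\ge\tau\,d(x,S)$ for all $x\in B(a,\delta)$ and $u\in P_S(x)$.*

*Then (i), (ii) and (iv) are equivalent. Moreover, (ii)⇒(iii) and (iv)⇒(v)⇒(vi).*

*Proof.* Take $\sigma,r$ from Definition 2.1. For $u\in S_r$, put $N_u:=N_P(G,(u,0))$. By (2.4), $N_u=N_c(G,(u,0))$. Thus $N_u$ is a closed convex cone, and the bipolar theorem gives

$$N_u^\circ=T_c(G,(u,0))\subset T(G,(u,0)). \tag{3.4}$$

(i)⇒(iv). Take $\tau,\rho$ from (3.1) and put $\delta:=\min\{\rho,r\}$. Let $u\in S_\delta$ and $k\in DF(u,0)(h)$. Then $(u+t_nh_n,t_nk_n)\in G$ for some $t_n\to0^+$ and $(h_n,k_n)\to(h,k)$. For large $n$, (3.1) provides $w_n\in X$ with

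$$u+t_nw_n\in S\quad\text{and}\quad\|w_n-h_n\|\le\tau\|k_n\|+1/n.$$

When $k=0$, this gives $w_n\to h$. We have thus shown that, for every $w\in X$,

$$(w,0)\in T(G,(u,0))\ \Longrightarrow\ w\in T(S,u). \tag{3.5}$$

For general $k$, a subsequence of $(w_n)$ converges weakly to some $w$ with $\|w-h\|\le\tau\|k\|$. Since $(u,0)+t_n(w_n,0)\in G$, (2.2) gives $(w,0)\in N_u^\circ$. By (3.4) and (3.5), $w\in T(S,u)$. Hence $d(h,T(S,u))\le\tau\|k\|$, which proves (iv).

(iv)⇒(ii). We may assume $\delta\le r$. Let $u\in S_\delta$ and $u^*\in N_P(S,u)\cap B_X$. We must show that $(u^*,0)$ belongs to $N_u+(\{0\}\times\tau B_Y)$. This set is convex, and it is closed because $B_Y$ is weakly compact. If it does not contain $(u^*,0)$, separation gives $(h,k)$ with

$$\langle u^*,h\rangle>\sup_{z^*\in N_u}\langle z^*,(h,k)\rangle+\tau\|k\|.$$

As $N_u$ is a cone, the supremum is $0$. So $k\in DF(u,0)(h)$ by (3.4), and (iv) gives $\langle u^*,h\rangle>\tau\|k\|\ge d(h,T(S,u))$. This contradicts (2.3).

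(ii)⇒(i). Again assume $\delta\le r$. Put $c:=\sigma(1+\tau)$ and $\rho:=\min\{\delta/2,1/(2c)\}$. Let $(x,y)\in G\cap(B(a,\rho)\times B(0,\rho))$ with $d:=d(x,S)>0$. By Lemma 2.1 there are $p_n\to x$ and $u_n\in P_S(p_n)$. Both $\|p_n-u_n\|$ and $\|x-u_n\|$ tend to $d<\rho$, so $u_n\in S_\delta$ for large $n$.

Put $u_n^*:=(p_n-u_n)/\|p_n-u_n\|$. By (2.1) and (ii), $(u_n^*,-v_n^*)\in N_{u_n}$ for some $v_n^*\in\tau B_Y$. Hence (2.4) gives

$$\langle u_n^*,x-u_n\rangle\le\tau\|y\|+c\big(\|x-u_n\|^2+\|y\|^2\big).$$

In the limit,

$$d\le\tau\|y\|+c(d^2+\|y\|^2)\le\tau\|y\|+\tfrac12(d+\|y\|).$$

Thus $d\le(2\tau+1)\|y\|$, which is (3.1) with $2\tau+1$ in place of $\tau$.

(ii)⇒(iii) follows by taking unions, since $N_P(G,(u,0))$ is a cone.

(iv)⇒(v). For $h\in N_P(S,u)$, taking $z^*=h$ in (2.3) gives $\|h\|\le d(h,T(S,u))$. So (v) holds with the constant $1/\tau$.

(v)⇒(vi). If $x\in B(a,\delta/2)$ and $u\in P_S(x)$, then $\|u-a\|\le2\|x-a\|<\delta$. By (2.1), we may apply (v) to $h=x-u$. ∎

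**Remark.** The saving in Theorem 3.2 comes from proving (iv) first. In [18], (ii) is obtained from [16, Theorem 4.2]. Then (iv) is derived from (i) and (ii) by identifying the cones of $S$ and applying the convex characterization [15, Theorem 3.1] to $DF(u,b)$. The weak limit above goes from (i) to (iv) directly. Our proof of (ii)⇒(i) follows the scheme indicated in [18], with exact nearest points in place of approximate projections. The last three implications are argued essentially as there.
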